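# The Price of Camouflage: Matching Algorithmic and Low-Degree Bounds for Small Fraud Rings in Random Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

How many fake follows can $k$ colluding accounts sell to $\ell$ customers before an efficient detector notices, and how much does camouflage add? We determine both exponents when $m$ honest users follow objects independently, with known popularities. We assume that the customers lie in a class of $n$ objects of comparable popularity, that degrees grow polynomially, and that $k=m^\gamma\le\sqrt m$ and $\ell\ge n^\gamma$.

We give an explicit threshold with three properties. (a) Above it, our polynomial-time algorithm LINEUP breaks up every fraud block under arbitrary camouflage, and a constant fraction of the accounts it flags are fraudulent. (b) Below it, an explicit camouflage hides the fraud from all polynomial tests of degree up to a small power of the graph size. (c) It can exceed the corresponding threshold without camouflage by a polynomial factor. The lower bounds are unconditional for this class of tests. For general efficient algorithms they are evidence of hardness.

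**Additional Key Words and Phrases:** fraud detection, camouflage, dense subgraphs, low-degree tests

## 1. INTRODUCTION

When a fraud detector comes with a bound on undetected fraud, could a better detector lower that bound? And against the best detector, does it help a fraudster to follow objects that never paid?

Hooi et al. [2017] posed the problem of minimizing the number of edges that fraudsters can deliver to customers unnoticed. Their adversary knows the whole graph and may point arbitrary *camouflage* edges from its accounts to other objects. Their algorithm FRAUDAR bounds the undetected fraud, using a score that camouflage cannot lower. They give no matching attack, so the value of this game was left open.

We find that value, up to subpolynomial factors and relative to low-degree tests, for small rings in random honest graphs. It turns out that camouflage can be worth a great deal. Take $N$ users, $N$ objects and edge probability $1/2$, with $N^{0.3}$ fraudulent accounts and $N^{0.7}$ customers. Without camouflage the threshold is $N^{0.8}$ excess edges. With camouflage it is $N^{0.95}$. In this example the fraudsters make every triple of their accounts look honest, and the detector answers by examining quadruples.

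Under the assumptions of Section 3, and for $k=m^\gamma\le\sqrt m$ and $\ell\ge n^\gamma$, our contributions are the following.

—*Threshold:* one formula covers sparse and dense graphs, unequal sides and unbalanced blocks (Theorem 4.1).

—*Detection:* above the threshold, LINEUP flags accounts with constant precision and certifies that no fraud block remains.

—*Optimal Camouflage:* below the threshold, an explicit attack defeats every sum of functions that each read a small polynomial number of users.

—*Price of Camouflage:* we also determine the threshold without camouflage (Theorem 4.7).

Corollary 4.8 treats the opposite shape, with relatively few customers. For equal popularities and participants chosen independently of the graph, camouflage does not change the detection exponent there.

## 2. BACKGROUND AND RELATED WORK

*Adversarial Fraud Detection:* Shah et al. [2014] describe attacks that escape spectral methods. FRAUDAR bounds the edges of an undetected block by roughly $k+\ell$ times the density of the densest subgraph.

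*Dense Subgraphs in Random Graphs:* Bhaskara et al. [2010] introduced the log-density threshold and the counting of caterpillars. Dhawan et al. [2023] proved a matching low-degree bound by conditioning away rare dense subgraphs, and Jones et al. [2023] proved sum-of-squares lower bounds. That threshold is the balanced case of our formula, where camouflage has no effect. Lemma 4.3 adapts the caterpillar argument, using balanced rooted trees in the manner of Bukh and Conlon [2018]. Rotenberg et al. [2024] treat unbalanced blocks with no adversary, when the two edge densities have the same order.

*Higher Moments:* Buhai et al. [2023] use higher-order correlations to certify that a random bipartite graph has no large unbalanced biclique. They also give lower bounds against polynomials of constant degree. For Gaussian sparse PCA, d'Orsi et al. [2020] give higher-moment certificates and low-degree evidence that robustness has a price, with the two results covering different parameter ranges. These are the closest precedents for Lemma 4.2 and for the effect we quantify. Hiding a signal by matching moments is a standard idea [Diakonikolas et al. 2017].

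*Restricted Tests:* We use low-degree tests [Hopkins 2018] in their coordinate-degree form [Kunisky 2024], taking a whole user as one coordinate. The notion of separation, and its stability under conditioning, come from Bandeira et al. [2022].

Table I. Comparison with the closest work on graphs

| | Unbalanced blocks | Sparse graphs | Arbitrary camouflage | Matching bound at growing degree |
|---|---|---|---|---|
| FRAUDAR | ✓ | ✓ | ✓ | |
| Log-density results | | ✓ | ✓ | ✓ |
| Rotenberg et al. | ✓ | ✓ | | ✓ |
| Buhai et al. (bicliques) | ✓ | | ✓ | |
| This article | ✓ | ✓ | ✓ | ✓ |

## 3. PROBLEM DEFINITION

*Honest Model.* The graph is a matrix $X\in\{0,1\}^{m\times n}$, with users as rows and objects as columns. Under the honest law $\mathbb Q$, the entries are independent and $X_{ij}\sim\mathrm{Ber}(p_j)$. The popularities $p_j$ are known and lie in $[p/2,p]$, where $p\le1/2$.

The platform may contain further objects of any popularity, followed independently of these. Our detector ignores them and our attack treats them honestly. Thus $n$ counts the objects about as popular as the customers.

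*Attack Model.* Let $A$ be a set of at most $k$ users and $B$ a set of at most $\ell$ objects. The pair $(A,B)$ is a *$\delta$-block* if
$$\sum_{i\in A,\,j\in B}(X_{ij}-p_j)\ \ge\ \delta k\ell .$$
An *attack of strength $\delta$* sees the honest graph, chooses a ring $A$ and customers $B$, and rewrites the rows of $A$ so that $(A,B)$ is a $\delta$-block with high probability. Entries of these rows outside $B$ are camouflage. Unlike Hooi et al., we assume no lower bound on the fraudulent fraction of a customer's edges.

An attack is *oblivious* if $A$ and $B$ are independent of the honest graph. It is *plain* if it is oblivious and changes only entries in $A\times B$. Plain attacks model hijacked accounts that otherwise behave as before.

*Scaling.* Each of $m,n,k,\ell,p,\delta$ equals $N^{c+o(1)}$ for its own constant $c$, and $N\to\infty$. We write $u\ll v$ if $u\le N^{-\varepsilon}v$ for some fixed $\varepsilon>0$, and $u\lesssim v$ if $u\le N^{o(1)}v$. Constants may depend on the exponents, and all statements are for large $N$. Throughout,
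$$mp,\ np\gg1,\qquad k\ll m,\qquad \ell\ll n,\qquad k\delta,\ \ell\delta\gg1,\qquad \delta\le1. \tag{1}$$
Put $\gamma=\log k/\log m$. Except in Corollary 4.8 and the appendix, we also assume
$$k\le\sqrt m,\qquad \ell\ge n^{\gamma}. \tag{2}$$

*Definition 3.1.* A function of $X$ is *$D$-local* if it is a sum of functions that each depend on at most $D$ rows. An attack producing the law $\mathbb P$ is *$D$-invisible* if, uniformly over $D$-local $f$,
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\left(\sqrt{\mathrm{Var}_{\mathbb P}f}+\sqrt{\mathrm{Var}_{\mathbb Q}f}\right). \tag{3}$$

Every polynomial of degree $D$ is $D$-local. The summands of a local function may also perform unlimited computation on their rows.

PROBLEM DEFINITION 1. *Find the strength above which a polynomial-time detector defeats every attack, and below which some attack is $N^{\varepsilon}$-invisible.*

## 4. PROPOSED METHOD

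### 4.1. Thresholds

Let $h\ge2$ be the least integer with $np^h\ll1$, so that $h$ typical users have no object in common. For $1\le y<h$, define
$$V_y=\Big(\frac{\sqrt{np^y}}{\ell}\Big)^{1/y},\qquad M_y=\min\{(kp)^y,(kp)^{\lceil y/2\rceil}\},\qquad C_y=\frac1k\Big(\frac{nM_y}{\ell}\Big)^{1/y}.$$
Also define
$$V_h=\Big(\frac{(np^h)^\gamma}{\ell}\Big)^{1/h}.$$
If $p=N^{-o(1)}$, set $h=\infty$ and $V_h=1$. Our two thresholds are
$$\boxed{\ \delta^*=\min\Big\{V_h,\ \min_{1\le y<h}\max(V_y,C_y)\Big\},\qquad \delta^\circ=\min_{1\le y\le h}V_y.\ }$$
The minima are taken over exponents of $N$. When $h=\infty$, the exponents of the terms tend to $0$, so the minima are still attained.

Intuitively, fraud shows in the correlations of $y$ accounts once $\delta$ exceeds $V_y$. Camouflage can cancel these correlations until $\delta$ reaches $C_y$. Above $V_h$, the block contains a subgraph that honest users do not produce, and camouflage cannot remove it.

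THEOREM 4.1. *Assume (1) and (2).*

*(a) If $\delta\gg\delta^*$, then* LINEUP *with a suitable constant $R$ runs in polynomial time, and on every input the unflagged users contain no $\delta$-block. Moreover, with probability $1-o(1)$ over the honest graph, the following holds for every set $F$ of users and every rewriting of their rows: at least a $1/R$ fraction of the flagged users lie in $F$. In particular, nobody is flagged when $F$ is empty.*

*(b) If $\delta\ll\delta^*$, then for some $\varepsilon>0$ there is an oblivious attack of strength $\delta$ that is $N^\varepsilon$-invisible.*

Any algorithm with the guarantee in (a) distinguishes honest graphs from attacked ones. So does any algorithm that certifies the absence of $\delta$-blocks in typical honest graphs. Part (b) is therefore a low-degree obstruction to both tasks.

### 4.2. Algorithm

For a set $I$ of users and an integer $s\ge0$, let
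$$T_{I,s}=\sum_{j=1}^n (p_j/p)^s\prod_{i\in I}(X_{ij}-p_j).$$
The *weight* of a subgraph with $a$ users, $b$ objects and $e$ edges is $m^an^bp^e$. A nonempty set $I$ of at most $R$ users is a *witness* if either of the following holds:

(W1) $|I|<h$, and $|T_{I,s}|>(1+\sqrt{np^{|I|}})\log^2N$ for some $0\le s\le R$.

(W2) $I$ is the user set of a subgraph with at most $R$ vertices and weight at most $1/N$.

**ALGORITHM 1:** LINEUP

1. Start with no user flagged.
2. While the unflagged users contain a witness, flag all its members.
3. Return the flagged users.

Exhaustive search takes time $N^{O(R)}$.

With high probability the honest graph has no witness. Indeed, $T_{I,s}$ is a sum of independent centered terms bounded by $1$, with total variance at most $np^{|I|}$. By Bernstein's inequality, each of the polynomially many tests in (W1) fires with probability $e^{-\Omega(\log^2N)}$. In (W2) there are $O(1)$ isomorphism types, and each has at most $1/N$ expected copies.

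Whether $I$ is a witness depends only on the rows in $I$. Hence every witness in the attacked graph meets $F$. The flagged set is a disjoint union of witnesses, which proves the precision claim in Theorem 4.1(a).

### 4.3. Theoretical Bounds

The next two deterministic lemmas, applied to the unflagged users, complete the proof of Theorem 4.1(a).

LEMMA 4.2. *Let $y<h$, $R\ge y$ and $\delta\gg\max(V_y,C_y)$. If $(A,B)$ is a $\delta$-block, then $A$ contains a witness.*

PROOF. Suppose it does not. For a popularity $\rho\in[p/2,p]$ and an integer $z\ge0$, put $w=z-|A|\rho$ and
$$f_\rho(z)=\begin{cases}z(z-1)\cdots(z-y+1)& kp<1,\\ w^y& kp\ge1,\ y\text{ even},\\ z\,w^{y-1}& kp\ge1,\ y\text{ odd}.\end{cases}$$
In each case $f_\rho(z)\ge(w-y)_+^y\ge0$. Let $Z_j=\sum_{i\in A}X_{ij}$. Dropping the objects outside $B$ and using convexity,
$$\sum_j f_{p_j}(Z_j)\ge\ell\,(k\delta-y)^y. \tag{4}$$

For an upper bound, expand on $\{0,1\}^A$:
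$$f_\rho\Big(\sum_{i\in A}x_i\Big)=\sum_{I\subseteq A,\ |I|\le y}c_{|I|}(\rho)\prod_{i\in I}(x_i-\rho).$$
Here $c_r(\rho)=\mathbb E\,\nabla^rf_\rho(Z)$, where $\nabla$ is the forward difference and $Z\sim\mathrm{Bin}(|A|-r,\rho)$. We claim that
$$c_0(\rho)=O(M_y),\qquad |c_r(\rho)|=O\big((k\sqrt p)^{y-r}\big)\quad(r\ge1). \tag{5}$$

If $kp<1$, the factorial moments of $Z$ give $c_r=O((kp)^{y-r})$. If $kp\ge1$, then $\mathbb E|Z-|A|\rho|^a=O((kp)^{a/2})$ for fixed $a$, so $w^y$ contributes $O((kp)^{(y-r)/2})$. For odd $y$ there is the further term $|A|\rho\,w^{y-1}$. It contributes $O(kp\cdot(kp)^{(y-1-r)/2})$ if $r<y$, and zero if $r=y$. Both $kp$ and $\sqrt{kp}$ are at most $k\sqrt p$, so (5) follows.

Each $c_r$ is a polynomial in $\rho/p$ of degree at most $y$. It obeys (5) on the whole interval $[1/2,1]$, so its coefficients obey (5) too. Thus the contribution of a nonempty $I$ to the left side of (4) is a combination of $T_{I,0},\dots,T_{I,y}$ with coefficients $O((k\sqrt p)^{y-|I|})$.

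Since $I$ is not a witness and $np^{|I|}\gtrsim1$, we have $|T_{I,s}|\lesssim\sqrt{np^{|I|}}$. Therefore
$$\ell(k\delta)^y\lesssim nM_y+\sum_{r=1}^yk^r(k\sqrt p)^{y-r}\sqrt{np^r}\lesssim nM_y+\ell k^yV_y^y. \tag{6}$$
As $nM_y=\ell k^yC_y^y$, this contradicts the hypothesis. □

LEMMA 4.3. *Let $h<\infty$ and $\delta\gg V_h$. For a large enough constant $R$, if $(A,B)$ is a $\delta$-block, then $A$ contains a witness.*

PROOF. Write $\omega=np^h=m^{-\beta+o(1)}$. Since $np^{h-1}\gtrsim1$, we have $p\lesssim\omega$. Together with $mp\gg1$, this gives $0<\beta<1$. By hypothesis, $\ell\delta^h\ge k^{\eta-\beta}$ for some fixed $\eta\in(0,\beta)$.

*A tree.* Put $\tau=1/\beta-1$ and take *spine* users $u_1,\dots,u_L$, for a constant $L\ge2$ chosen below. Join each consecutive pair through its own object. Attach $\lfloor i\tau\rfloor-\lfloor(i-1)\tau\rfloor$ further objects to $u_i$, and one more to each of $u_1$ and $u_L$. Finally, attach new *leaf* users until every object has degree $h$.

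This tree has $c=L+1+\lfloor L\tau\rfloor\le L/\beta+1$ objects and $(h-1)c+1$ users. An interval of $a$ spine users is adjacent to more than $(a+1)+(a\tau-1)=a/\beta$ objects. Different maximal intervals of a set have no adjacent object in common. So every nonempty set $S$ of spine users has a neighborhood $\Gamma(S)$ with
$$|\Gamma(S)|>|S|/\beta. \tag{7}$$

*Many copies with the same leaves.* The block has at least $\delta k\ell$ edges. Repeatedly delete from it users of degree below $\ell\delta/2$ and objects of degree below $k\delta/2$. Fewer than $\delta k\ell$ edges are lost, so a nonempty subgraph remains. Greedy embedding into this subgraph gives $\Omega((\ell\delta)^c(k\delta)^{(h-1)c})$ injective copies of the tree.

There are at most $k^{(h-1)c+1-L}$ placements of the leaves. Hence some placement is shared by
$$\Omega\big((\ell\delta^h)^ck^{L-1}\big)=\Omega\big(k^{\eta L/\beta-2}\big)$$
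copies. Choose $L>2\beta/\eta$, so that this number tends to infinity.

*A subgraph of small weight.* Start with $H$ equal to these leaves and no edges. Its weight is $N^{O(1)}$. As long as $H$ has bounded size, one of the copies uses a vertex outside $H$. Add that copy to $H$.

Let $S$ and $O$ be the spine users and the objects of the tree that this copy maps to new vertices. All tree edges meeting $S\cup O$ become distinct new edges. An object in $O$, with its edges, multiplies the weight by $\omega$. An object in $\Gamma(S)\setminus O$ gains an edge, and so multiplies it by at most $p\lesssim\omega$. The total factor is thus
$$\lesssim m^{|S|}\,\omega^{|O\cup\Gamma(S)|}\ll1.$$
The last step follows from (7) if $S\neq\emptyset$, and from $O\ne\emptyset$ otherwise. There are finitely many pairs $(S,O)$, so each addition gains a fixed power of $N$. After $O(1)$ additions, $H$ has weight at most $1/N$, and its users satisfy (W2). □

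### 4.4. Optimal Camouflage

We now prove Theorem 4.1(b), so assume $\delta\ll\delta^*$. We build a ring whose low-order correlations nearly vanish, and then show that any $r\le D$ of its accounts are close enough to honest.

Every $V_y$ is at least $\sqrt{p/\ell}$. By enlarging $\delta$ while keeping $\delta\ll\delta^*$, we may therefore assume $k\ell\delta^2\gg p$. Also $\delta\ll1$, because (2) gives $V_h\le1$. Constant factors do not affect the hypothesis, so it suffices to achieve strength $\delta/4$.

Put $\alpha=\ell/(2n)$ and $D=N^\varepsilon$, where $\varepsilon>0$ is small enough for the estimates below. All $o(1)$ terms are uniform in $r\le D$ and in the popularities.

Let $t$ be the largest $y<h$ with $\delta\gtrsim V_y$, or $t=0$ if there is none. It is finite even when $h=\infty$, since $\delta\ll1$. We claim that
$$\delta\ll V_y\quad(t<y\le h),\qquad\qquad \alpha(k\delta)^y\ll M_y\quad(1\le y\le t). \tag{8}$$
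The first part is immediate. The second says that $\delta\ll C_y$, which holds whenever $\delta\gtrsim V_y$, and in particular at $y=t$. For smaller $y$, use
$$(\delta/V_y)^{2y}=(\ell^2/n)(\delta^2/p)^y\qquad(y<h). \tag{9}$$
If $\delta^2\lesssim p$, then (9) gives $\delta\gtrsim V_y$ for all $y\le t$. Otherwise $k\delta\ge\max(1,kp)\ge M_{y+1}/M_y$, so $(k\delta)^y/M_y$ is nondecreasing in $y$. Either way (8) follows.

LEMMA 4.4. *For each $\rho\in[p/2,p]$ there is an exchangeable law $\nu$ on $\{0,1\}^k$ that has $\mathrm{Ber}(\rho+\delta)^{\otimes k}$ as a mixture component of weight $(1-o(1))\alpha$, and whose moments $\theta_s=\mathbb E_\nu\prod_{i\le s}(x_i-\rho)$ satisfy*
$$|\theta_s|\le3\alpha\,\delta^{\max(s,\,t+1)}\qquad(1\le s\le D). \tag{10}$$

PROOF. Let $\pi=\mathrm{Ber}(\rho)^{\otimes k}$ and $v=\rho(1-\rho)$. Let $e_s$ be the $s$th elementary symmetric polynomial in the numbers $x_i-\rho$. The density of $\mathrm{Ber}(\rho+z)^{\otimes k}$ with respect to $\pi$ is $\varphi_z=\sum_s(z/v)^se_s$.

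Put $\delta'=\min(\delta,\rho)$. Let $\alpha'=\alpha(\delta/\delta')^t$ if $t$ is odd, and $\alpha'=0$ otherwise. Define
$$\kappa_s=\alpha\delta^s+\alpha'(-\delta')^s,\qquad \psi=\sum_{s=0}^t\kappa_se_s/v^s,$$
$$G=\alpha\varphi_\delta+\alpha'\varphi_{-\delta'}+(1-\psi)=1+\sum_{s>t}\kappa_se_s/v^s.$$
The signed measure $G\pi$ has mass $1$. Its moments vanish for $1\le s\le t$. For $s>t$ they equal $\kappa_s$, and $|\kappa_s|\le2\alpha\delta^s$. It remains to make $1-\psi$ nonnegative.

For odd $t$ we have $\kappa_t=0$, so $\psi$ involves only $s\le t'=2\lfloor t/2\rfloor$. Put $\sigma=\max(1,\sqrt{kp})$. Then
$$|\kappa_s|(\sigma/p)^s\ll1\qquad(0\le s\le t'). \tag{11}$$
Indeed, $\alpha(\delta\sigma/p)^s$ is geometric in $s$. It equals $\alpha\ll1$ at $s=0$, and if $t'>0$ it equals $\alpha(k\delta)^{t'}/M_{t'}\ll1$ at $s=t'$. The $\alpha'$ term, when present, has the same size if $\delta'=\delta$. If $\delta'=\rho$, it is at most $\alpha'\sigma^{t-1}=O(\alpha(k\delta)^t/M_t)\ll1$.

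Consider the event $|\sum_i(x_i-\rho)|\le N^\eta\sigma$. By Bernstein's inequality, it fails with $\pi$-probability at most $2e^{-N^\eta/3}$. On this event, each power sum of order $a\ge2$ satisfies
$$\Big|\sum_i(x_i-\rho)^a\Big|\le\sum_ix_i+k\rho\le3(N^\eta\sigma)^a.$$
Newton's identities then give $|e_s|=O((N^\eta\sigma)^s)$ for $s\le t$. By (11), for a small fixed $\eta>0$ we have $|\psi|\le1$ on the event.

Everywhere, $|\psi|\le N^{O(1)}$. So replacing $1-\psi$ by its positive part adds mass $\zeta\le e^{-N^\eta/4}$. Let $\nu$ be the resulting measure, normalized. The absolute value of each moment grows by at most $\zeta$, and $\zeta\le\alpha\delta^{D+t+1}$ when $\varepsilon\le\eta/2$. □

*The Attack.* Choose $A$ uniformly among the $k$-sets of users. Independently for each object $j$, draw the entries $(X_{ij})_{i\in A}$ from the law $\nu_j$ given by Lemma 4.4 with $\rho=p_j$. The customers $B$ are the objects drawn from the component $\mathrm{Ber}(p_j+\delta)^{\otimes k}$.

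With high probability $|B|=(1/2+o(1))\ell$. Given such a $B$, the excess on $A\times B$ has mean $\delta k|B|$ and variance at most $k\ell(p+\delta)\ll(\delta k\ell)^2$. Hence the attack has strength $\delta/4$.

LEMMA 4.5. *There is an event $\mathcal G$ of probability $1-o(1)$, determined by the ring's rows and symmetric in them, with the following property. Conditioned on $\mathcal G$, any $r\le D$ of these rows have $\chi^2$-divergence $o(1)\,(m/k^2)^r$ from $r$ honest rows.*

PROOF. Fix $r$ rows and an object of popularity $\rho$. Let $\nu$ and $\pi$ now denote the attacked and honest laws of its pattern $x\in\{0,1\}^r$. Call $x$ *light* if its number of ones $|x|$ is less than $h$, and *heavy* otherwise.

*Step 1: light patterns.* We show that
$$\sum_{x\text{ light}}\frac{(\nu(x)-\pi(x))^2}{\pi(x)}=o(1/n). \tag{12}$$
Start from the expansion
$$\frac{\nu(x)}{\pi(x)}-1=\sum_{I\ne\emptyset}\theta_{|I|}\prod_{i\in I}\frac{x_i-\rho}{\rho(1-\rho)}.$$

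If $h=\infty$, then $4D\delta^2/p\le1/2$. By Parseval's identity and (10), the sum in (12) is at most
$$9\alpha^2\sum_{s\ge1}(4r/p)^s\delta^{2\max(s,t+1)}=O\big(D^{t+1}\alpha^2(\delta^2/p)^{t+1}\big).$$
This is $o(1/n)$ by (8) and (9).

If $h<\infty$, let $d=|x|<h$. Group the sets $I$ by the numbers $a$ and $b$ of their elements inside and outside the support of $x$. Since $2D\delta\le1/2$,
$$\Big|\frac{\nu(x)}{\pi(x)}-1\Big|\le\sum_{a\le d}\sum_{b\ge0}\binom da\Big(\frac2p\Big)^a(2r)^b\,3\alpha\delta^{\max(a+b,t+1)}=O\Big(D^{t+1}\alpha\max_{a\le d}\frac{\delta^{\max(a,t+1)}}{p^a}\Big).$$
We have $\pi(x)\le p^d$, and there are at most $(D+1)^h$ light patterns. So $n$ times the sum in (12) is at most
$$D^{O(1)}\max_{0\le a<h}\ \frac{\ell^2}{n}\cdot\frac{\delta^{2y}}{p^a},\qquad\text{where }y=\max(a,t+1).$$
If $y<h$, the term being maximized is at most $(\delta/V_y)^{2y}\ll1$. If $y=h$, it is at most $(\ell\delta^h)^2/(np^{h-1})\ll1$. This proves (12).

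*Step 2: heavy patterns.* These exist only if $h<\infty$, in which case $Dp=o(1)$. Put $\omega_d=np^d$, and let $d=|x|\ge h$. Bound $\nu(x)$ by the probability that all entries in the support of $x$ equal one. With $\theta_0=1$, this gives
$$n\nu(x)\le n\sum_{s=0}^d\binom ds|\theta_s|\,\rho^{d-s}\le3\cdot2^d(\omega_d+\ell\delta^d).$$
The last expression also bounds $n\pi(x)$.

Now $\omega_d\le\omega_h^{d/h}$. Because $\ell\ge n^\gamma$, we also have
$$\ell\delta^d/\omega_d^\gamma=(\ell/n^\gamma)(\delta/p^\gamma)^d\le(\delta/V_h)^d.$$
Hence there is $\xi\ll1$, independent of $d$, such that
$$n\nu(x),\ n\pi(x)\ \le\ \xi^d\omega_d^\gamma.$$
There are at most $D^d$ patterns with $d$ ones, and each has $n\pi(x)\ge2^{-d-1}\omega_d$. Taking $\varepsilon$ small enough that $D\xi=o(1)$ and summing geometric series, we find that
$$\sum_{\text{heavy}}\pi(x),\qquad \sum_{\text{heavy}}\nu(x)\,\omega_{|x|}^{-\gamma},\qquad \sum_{\text{heavy}}\frac{\nu(x)^2}{\pi(x)}\,\omega_{|x|}^{1-2\gamma}\qquad\text{are all }o(1/n). \tag{13}$$

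*Step 3: conditioning.* For a set $I$ of $r$ ring rows, let $W_I$ be the product of $\omega_{|x|}$ over all objects whose pattern $x$ on $I$ is heavy. Thus $W_I=1$ if there is no such object, and $W_I<1$ otherwise. Let $\mathcal G$ be the event that $W_I\ge m^{-|I|}$ whenever $1\le|I|\le D$.

By independence of the objects and the second sum in (13),
$$\mathbb E[W_I^{-\gamma};\,W_I<1]\le(1+o(1/n))^n-1=o(1).$$
Markov's inequality gives $\Pr(W_I<m^{-r})\le o(1)\,m^{-\gamma r}=o(1)\,k^{-r}$. There are at most $k^r/r!$ sets of size $r$, so $\Pr(\mathcal G)=1-o(1)$.

*Step 4: the divergence.* For object $j$, put $U_j=\sum_{\text{light}}\nu_j^2/\pi_j$, and let $H_j$ be the third sum in (13). By (12) and (13),
$$U_j\le1+\pi_j(\text{heavy})+\sum_{\text{light}}(\nu_j-\pi_j)^2/\pi_j=1+o(1/n).$$
Let $\Phi$ be the likelihood ratio of the rows in $I$ before conditioning. Since $\gamma\le1/2$, the inequality $W_I\ge m^{-r}$ implies $(m^rW_I)^{1-2\gamma}\ge1$. Insert this factor whenever some pattern is heavy:
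$$\mathbb E_{\mathbb Q}[\Phi^2;\,W_I\ge m^{-r}]\le\prod_jU_j+m^{(1-2\gamma)r}\Big(\prod_j(U_j+H_j)-\prod_jU_j\Big)\le1+o(1)\Big(\frac m{k^2}\Big)^r.$$
After conditioning on $\mathcal G$, the likelihood ratio is at most $\Phi\,\mathbf 1\{W_I\ge m^{-r}\}/\Pr(\mathcal G)$. Since $m/k^2\ge1$, the lemma follows. □

LEMMA 4.6. *Let $\mathbb Q$ consist of $m$ independent rows with a common law. Obtain $\mathbb P'$ by replacing a uniform set of $k$ rows with an independent exchangeable ring. Let $\chi_r^2$ be the divergence of $r$ ring rows from $r$ honest rows. Then for $D\le k$, every $D$-local $f$ satisfies*
$$(\mathbb E_{\mathbb P'}f-\mathbb E_{\mathbb Q}f)^2\le\mathrm{Var}_{\mathbb Q}f\cdot\sum_{1\le r\le D}\frac{(k^2/m)^r}{r!}\,\chi_r^2.$$

PROOF. Take the orthogonal Hoeffding decomposition $f-\mathbb E_{\mathbb Q}f=\sum_{1\le|I|\le D}f_I$. Here $f_I$ depends on the rows in $I$ and has mean zero in each of them. So $f_I$ contributes under $\mathbb P'$ only when $I$ lies inside the ring, which has probability at most $(k/m)^{|I|}$.

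By Cauchy–Schwarz, $|\mathbb E_{\mathbb P'}f_I|\le(k/m)^{|I|}\chi_{|I|}\,\|f_I\|_{L^2(\mathbb Q)}$. Apply Cauchy–Schwarz again over $I$, using $\binom mr\le m^r/r!$. □

PROOF OF THEOREM 4.1(b). Let $\mathbb P'$ be the law of the attack conditioned on $\mathcal G$. Lemmas 4.5 and 4.6 give $|\mathbb E_{\mathbb P'}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}$. Also,
$$|\mathbb E_{\mathbb P'}f-\mathbb E_{\mathbb P}f|=\frac{|\mathrm{Cov}_{\mathbb P}(f,\mathbf 1_{\mathcal G})|}{\Pr(\mathcal G)}\le o(1)\sqrt{\mathrm{Var}_{\mathbb P}f}.$$
Adding the two bounds gives (3). □

### 4.5. Implications: What Camouflage Is Worth

Say that LINEUP *raises an alarm* if it flags anyone. On the honest graph this has probability $o(1)$.

THEOREM 4.7. *Assume (1) and (2). If $\delta\gg\delta^\circ$, then for a suitable $R$, every plain attack of strength $\delta$ raises an alarm with high probability. If $\delta\ll\delta^\circ$, then for some $\varepsilon>0$ there is an $N^\varepsilon$-invisible plain attack of strength $\delta$ that only adds edges.*

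PROOF. If $\delta\ll\delta^\circ$, the enlargement of $\delta$ in Section 4.4 can be made to preserve this inequality, and then $t=0$. The law in Lemma 4.4 becomes $(1-\alpha)\mathrm{Ber}(\rho)^{\otimes k}+\alpha\,\mathrm{Ber}(\rho+\delta)^{\otimes k}$. It is obtained by adding each missing edge of $A\times B$ with probability $\delta/(1-p_j)$.

Now let $\delta\gg\delta^\circ$. If $\delta\gg V_h$, apply Lemma 4.3. Otherwise $\delta\gg V_y$ for some $y<h$. Take $R\ge y$, and suppose there is no witness.

The columns outside $B$ are untouched, and $B$ is independent of the honest graph. So with high probability these columns contribute $\lesssim\sqrt{np^{|I|}}$ to every $T_{I,s}$ with $1\le|I|\le y$ and $s\le y$. By subtraction, the same bound holds for the columns in $B$.

By (9), either $\delta\gg V_1$ or $\delta^2\gg p$. In the first case, summing over the single users of $A$ gives $\delta k\ell\lesssim k\sqrt{np}=k\ell V_1$, a contradiction. In the second case, repeat the proof of Lemma 4.2 using only the columns in $B$. Then (6) becomes
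$$\ell(k\delta)^y\lesssim\ell M_y+\ell k^yV_y^y.$$
This is impossible, because $M_y\le(kp)^y\ll(k\delta)^y$. □

The price of camouflage is therefore the ratio $\delta^*/\delta^\circ$. For blocks of the opposite shape it disappears.

COROLLARY 4.8. *Assume (1), that all $p_j=p$, that $\ell\le\sqrt n$, and that $\log k/\log m\ge\log\ell/\log n$. Let $\tilde\delta$ be $\delta^\circ$ computed with $(m,k)$ and $(n,\ell)$ exchanged.*

*If $\delta\gg\tilde\delta$, then* LINEUP *on the transposed matrix, with a suitable $R$, raises an alarm with high probability under every oblivious attack of strength $\delta$, whatever its camouflage. If $\delta\ll\tilde\delta$, then for some $\varepsilon>0$ a plain attack of strength $\delta$ satisfies (3) for all polynomials of degree at most $N^\varepsilon$.*

PROOF. The detection proof in Theorem 4.7 allows arbitrary changes to the columns in $B$. After transposition, these are arbitrary changes to the rows in $A$. Transposition also preserves plain attacks and polynomial degree. □

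## 5. ILLUSTRATION

We evaluate the formulas at $m=n=N$ to answer two questions.

**Q1. How much stronger is the bound than earlier ones?** The whole graph already has average degree about $Np$. So FRAUDAR's bound, divided by $k\ell$, is $\gtrsim Np/\min(k,\ell)$. The spectral bound $\|X-\mathbb EX\|\sqrt{k\ell}$ on the excess gives strength about $\sqrt{Np/(k\ell)}$. In every row of Table II, $\delta^*$ is polynomially smaller than both.

Table II. Exponents of $N$ in the bounds on $\delta$ (an entry of 0 means no polynomial bound)

| $p$ | $k$ | $\ell$ | FRAUDAR | Spectral | $\delta^*$ | Deciding term | $\delta^\circ$ |
|---|---|---|---|---|---|---|---|
| $1/2$ | $N^{0.3}$ | $N^{0.7}$ | 0 | 0 | $-0.05$ | $V_4$ | $-0.2$ |
| $N^{-0.3}$ | $N^{0.3}$ | $N^{0.6}$ | 0 | $-0.1$ | $-1/6$ | $C_3$ | $-0.25$ |
| $N^{-0.6}$ | $N^{0.4}$ | $N^{0.55}$ | 0 | $-0.275$ | $-0.315$ | $V_h$ | $-0.35$ |
| $N^{-0.8}$ | $N^{0.4}$ | $N^{0.4}$ | $-0.2$ | $-0.3$ | $-0.32$ | $V_h$ | $-0.32$ |

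**Q2. When does camouflage pay?** It gains a polynomial factor in the first three rows, which range from dense to sparse graphs. When $k=\ell$, as in the last row, both thresholds equal the log-density threshold $p^\gamma$ up to $N^{o(1)}$. The effect therefore does not appear in the balanced problem.

## 6. CONCLUSION

For random honest graphs satisfying (1) and (2), we have determined the exponent of undetectable fraud, relative to low-degree tests.

—*Threshold:* the critical number of excess edges is $\delta^*k\ell$, and it is $\delta^\circ k\ell$ without camouflage.

—*Detection:* witnesses with a bounded number of accounts reach the threshold and give constant precision.

—*Optimal Camouflage:* cancelling the first few correlations among the ring's accounts reaches it from the other side.

Several questions remain. We do not treat the case in which both $k>\sqrt m$ and $\ell>\sqrt n$, or unknown popularities. The exponent in LINEUP's running time can be large and can grow near the threshold, whereas FRAUDAR is nearly linear. It would be useful to know the best bound achievable in nearly linear time.

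## APPENDIX

### A. ARBITRARY HONEST POPULATIONS

Small witnesses remain nearly optimal for any distribution of honest users and any definition of fraud. The loss is a factor of about $k^2$ in the size of the platform. Here we do not claim that the witnesses can be recognized efficiently.

THEOREM A.1. *Let $\mu$ be a law on a finite set $\Omega$ of rows, and let $\mathcal F\subseteq\Omega^k$ be a nonempty set of rings, closed under permuting rows. For integers $m\ge1$ and $1\le D\le k$, and $\eta\in(0,1)$, at least one of the following holds.*

*(a) There is a family of tuples of length at most $D$ such that every ring in $\mathcal F$ contains one, while $m$ independent rows from $\mu$ contain one with probability at most $\eta$.*

*(b) There is an exchangeable random ring in $\mathcal F$ such that, when it replaces $k$ random rows among $M\ge k$ independent rows from $\mu$, every $D$-local $f$ satisfies*
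$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\eta^{-1}\big(e^{2mk^2/M}-1\big)\mathrm{Var}_{\mathbb Q}f.$$

PROOF. Minimize $\sum_{r=1}^D(2m)^r\,\mathbb E_{\mu^{\otimes r}}g_r$ over functions $g_r:\Omega^r\to[0,\infty)$, subject to
$$\sum_{r=1}^D\mathbb E_I\,g_r(Y_I)\ge1\quad\text{for all }Y\in\mathcal F.$$
Here $I$ is a uniform $r$-tuple of distinct indices. Let $\tau$ be the value of this linear program.

If $\tau\le\eta$, take the tuples on which an optimal $g_r$ is at least $2^{-r}$. The constraint forces every ring to contain one. Markov's inequality and a union bound give (a).

If $\tau>\eta$, duality gives a measure of mass $\tau$ on $\mathcal F$ whose symmetrized $r$-row marginals are at most $(2m)^r\mu^{\otimes r}$. After symmetrizing and normalizing it, $\chi_r^2\le(2m)^r/\eta$. Lemma 4.6 with $M$ rows gives (b). □
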